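\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof and a Correction for Fractional Influence Maximization under Affine Marketing Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In \textit{fractional} influence maximization, a budget is divided into discounts, and each user of a social network starts a cascade with a probability that depends on their discount. Bhimaraju, Robson, Varshney, and Umrawal state that a discrete-greedy algorithm is a $(1-1/e)$-approximation whenever these probabilities are affine in the discounts. We show that the statement as printed is false when the intercepts may be positive: the worst-case ratio of that algorithm is exactly $1/2$. After correcting one line of the algorithm, we prove the $(1-1/e)$ guarantee for the entire affine class, with the same quadratic number of influence evaluations. The correction changes nothing when the intercepts are zero. The proof applies one elementary inequality twice, and needs no derivatives, differential inequalities, or structural results about the optimum.
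\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

A firm that relies on word of mouth has to decide which customers to subsidize, and by how much. When the only subsidy is a free product, this is the influence maximization problem of Kempe et al.~\cite{KKT}. They proved that the expected size of a cascade is a monotone submodular function of its seed set, so that greedy selection attains a $(1-1/e)$ fraction of the optimum by the theorem of Nemhauser et al.~\cite{NWF}. They also introduced general marketing strategies, in which spending on a customer only makes adoption more likely, and treated them by hill climbing in small increments.

Small increments are sometimes unnecessary. When the adoption probability equals the discount, Umrawal et al.~\cite{UAQ,URAQ} obtain the factor $1-1/e$ by funding one node at a time. Their analysis rests on a characterization of the fractional optimum in terms of discrete solutions. Bhimaraju et al.~\cite[Theorem~1]{BRVU} state the same guarantee for node-dependent affine probabilities $a_vy_v+b_v$. Following the continuous-greedy analysis of \cite{Vondrak,CCPV}, they differentiate the output with respect to the budget, examine the second partial derivatives of the objective, apply the mean value theorem, and integrate a differential inequality.

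We replace these steps by a single comparison between two allocations. Applied to the optimum, it bounds the remaining gap. Applied to the next greedy allocation, it holds with equality and gives the progress made. One qualification is unavoidable: \emph{Theorem~1 of \cite{BRVU} is false as printed}, because its selection rule ignores the nodes that adopt without a discount. For zero intercepts, we prove the theorem exactly as stated. For arbitrary intercepts, the same proof gives the same guarantee once the rule accounts for those nodes, at the price of evaluating influence on the network with one node added. We also determine the exact ratio of the uncorrected rule.

Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:algorithm} contains the algorithm, the sources of the ideas we use, and the short proof. Sec.~\ref{sec:example} gives the counterexample and the matching bound of $1/2$, and Sec.~\ref{sec:conclusion} closes with an open question.

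\section{Mathematical Model}
\label{sec:model}

Our setting is that of \cite{BRVU}. Influence spreads on a directed graph $G=(V,E)$ by an independent cascade: a newly active node $v$ gets one attempt to activate each inactive out-neighbor $u$, and succeeds independently with probability $e_{v,u}$. Let $\sigma(A)$ be the expected number of nodes that are eventually active when the initially active set is $A$, and write
\[
  \Delta_v(A)=\sigma(A\cup\{v\})-\sigma(A\setminus\{v\}).
\]
The only result we import is that $\sigma$ is nonnegative, monotone, and submodular \cite{KKT}. The last two properties say that
\[
  \Delta_v(A)\ge\Delta_v(B)\ge0
  \quad\text{for all } v\in V \text{ and } A\subseteq B\subseteq V.
\]
Adding the elements of $B\setminus A$ to $A$ one at a time therefore gives, for any two sets $A,B\subseteq V$,
\begin{equation}
  \sigma(B)\le\sigma(A\cup B)\le\sigma(A)+\sum_{v\in B\setminus A}\Delta_v(A).
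  \label{eq:sets}
\end{equation}

Each node has an activation function $f_v(t)=a_vt+b_v$, with $a_v\ge0$ and $0\le b_v\le1$. Under a discount vector $y$, the initially active set $A_y$ contains each node $v$ independently with probability $f_v(y_v)$. Given a budget $K\ge0$, the problem is
\begin{align}
  \text{maximize}\quad & F(y)=\E[\sigma(A_y)] \tag{GFIM}\label{eq:gfim}\\
  \text{subject to}\quad & \textstyle\sum_{v\in V}y_v\le K,\nonumber\\
  & y_v\ge0 \text{ and } f_v(y_v)\le1 \text{ for all } v\in V.\nonumber
\end{align}
We denote an optimal solution by $y^*$. We write $c_v$ for the least $t\ge0$ with $f_v(t)=1$, and put $c_v=\infty$ if there is none. Thus $c_v=f_v^{-1}(1)$ whenever $a_v>0$.

\section{Greedy algorithm with a $(1-1/e)$ guarantee}
\label{sec:algorithm}

The algorithm repeatedly picks a node and funds it until either it is certain to adopt or the budget runs out. If $S$ is the set of nodes picked so far, \cite{BRVU} picks the node $v\notin S$ with the largest score
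\begin{equation}
  a_v\,\Delta_v(S).
  \label{eq:old-score}
\end{equation}
Alg.~\ref{alg:greedy} differs only in measuring the increment against the set that is actually active under the current discounts. Its score is
\begin{equation}
  r_v(y)=a_v\,\E[\Delta_v(A_y)].
  \label{eq:score}
\end{equation}
If every $b_v$ is zero, then $A_y=S$ at the start of each iteration, so the two algorithms are identical.

The ingredients of our analysis are classical. The recurrence for the gap comes from \cite{NWF}, and its form with unequal costs from Wolsey~\cite{Wolsey} and Khuller et al.~\cite{KMN}. Wolsey's result is the closest in spirit: it gives $1-1/e$ for a continuous knapsack problem, but with a concave piecewise linear objective, which $F$ need not be. Interpolating the last greedy step appears in \cite[Lemma~3.5]{Tang} and \cite[Appendix~D]{Perrault}, where the benchmark is a fixed set, and Wang et al.~\cite{Wang} treat random seed sets under a bound on expected cost. Inequality \eqref{eq:key} below is a rescaling of the first-order bound behind continuous greedy \cite{Vondrak,CCPV}, which we obtain from the usual threshold coupling. Greedy selection relative to a random background set is used by Ene and Nguyen~\cite{EN}, and by Sun et al.~\cite{Sun} for spontaneous adoption. The simplification here is that \eqref{eq:key} and its equality case suffice, with no passage to a continuous process or to an auxiliary knapsack problem.

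\begin{algorithm}
  \caption{Discrete greedy of \cite{BRVU} with a corrected score}
  \label{alg:greedy}
  \begin{algorithmic}[1]
    \Statex \textbf{Input:} Network $G$, functions $f_v$, budget $K$
    \Statex \textbf{Output:} A feasible discount vector $y$
    \State $y\gets0$, \ $S\gets\emptyset$
    \While{$\sum_u y_u<K$ \textbf{and} $S\neq V$}
      \State Pick any $v\notin S$ that maximizes $r_v(y)$ \label{step:pick}
      \State $y_v\gets\min\{c_v,\ K-\sum_u y_u\}$
      \State $S\gets S\cup\{v\}$
    \EndWhile
  \end{algorithmic}
\end{algorithm}

As in \cite{BRVU}, we take exact influence evaluation as given. Let $T$ bound the time for one evaluation on $G$ or, if some $b_v>0$, on $G$ with one added node and its outgoing edges.

\begin{theorem}
\label{thm:main}
For all functions $f_v(t)=a_vt+b_v$ as above and every budget $K$, the output $y$ of Alg.~\ref{alg:greedy} satisfies
\[
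  F(y)\ \ge\ \Bigl(1-\frac1e\Bigr)F(y^*)+\frac1e\,F(0)\ \ge\ \Bigl(1-\frac1e\Bigr)F(y^*).
\]
The running time is $O(|V|^2T)$.
\end{theorem}

\begin{proof}
Draw independent thresholds $U_v$, uniform on $(0,1]$, and realize all the random sets together as $A_y=\{v:U_v\le f_v(y_v)\}$. Let $y$ and $z$ be any feasible vectors. The event $v\in A_z\setminus A_y$ has probability $a_v(z_v-y_v)^+$ and depends only on $U_v$, while $\Delta_v(A_y)$ depends only on the other thresholds. Taking expectations in \eqref{eq:sets} with $A=A_y$ and $B=A_z$ thus gives
\begin{equation}
  F(z)-F(y)\le\sum_{v\in V}(z_v-y_v)^+\,r_v(y).
  \label{eq:key}
\end{equation}
Equality holds if $z$ arises from $y$ by raising one coordinate, since $A_z$ is then $A_y$ with at most one node added.

Consider an iteration that starts at $y$, picks a node of score $\rho\ge0$, and spends $\delta$ on it. Let $D=F(y^*)-F(y)\ge0$ be the current gap, and apply \eqref{eq:key} with $z=y^*$. Nodes of $S$ contribute nothing, as they always lie in $A_y$. All other nodes have score at most $\rho$, so $D\le K\rho$. By the equality case, the iteration raises $F$ by exactly $\delta\rho$. The new gap is therefore
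\[
  D-\delta\rho\ \le\ (1-\delta/K)\,D\ \le\ e^{-\delta/K}D.
\]
If $K>0$ and the whole budget is spent, the amounts $\delta$ sum to $K$, and the final gap is at most $(F(y^*)-F(0))/e$, as claimed. Otherwise, either $K=0$ or every node adopts with certainty, and the output is optimal.

For the running time, at most $|V|^2$ scores are computed. If all $b_v=0$, each takes two evaluations of $\sigma$, by \eqref{eq:old-score}. In general, each takes two values $\E[\sigma(A)]$, where $A$ contains each node $u$ independently with a known probability $p_u$. Add a node $s$ with an edge of probability $p_u$ to each $u$. A cascade seeded at $s$ activates a copy of $A$ in its first step, so $\E[\sigma(A)]$ is the influence of $\{s\}$ minus one.
\end{proof}

\section{Worst case of the original rule}
\label{sec:example}

Call Alg.~\ref{alg:greedy} with the score \eqref{eq:old-score} in step~\ref{step:pick} the \emph{original rule}. This is Algorithm~1 of \cite{BRVU}. The proof given there assumes that at most one node has an activation probability strictly between $0$ and $1$. However, every unfunded node $v$ has probability $b_v$. This section shows that no other argument can close that gap. It is not needed for Theorem~\ref{thm:main}.

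\textbf{Network.} Take a directed cycle on $m+1$ nodes and a disjoint star on $m$ nodes, with the edges of the star directed away from its center. Every edge has probability $1$. Every node has in-degree at most one, so these are also the weighted-cascade probabilities used in the experiments of \cite{BRVU}. Fix $0<\beta<1$, give every node the function $f_v(t)=(1-\beta)t+\beta$, and let $K=1$.

\textbf{Results.} A node on the cycle has influence $m+1$, and a node of the star has influence at most $m$. The original rule thus spends the whole budget on one cycle node, however ties are broken. Each node of the star is then activated with probability at most $2\beta$. Comparing with the allocation that funds the center of the star gives
\begin{equation}
  \frac{F(y)}{F(y^*)}\le
  \frac{m+1+2\beta m}{m+(m+1)\bigl(1-(1-\beta)^{m+1}\bigr)}.
  \label{eq:ratio}
\end{equation}
For $m=100$ and $\beta=0.1$, the numerator is $121$ and the denominator exceeds $200$. The ratio is below $0.605$, whereas $1-1/e>0.632$. These networks are asymptotically the worst possible.

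\begin{theorem}
\label{thm:half}
On every instance of \eqref{eq:gfim}, the output $y$ of the original rule satisfies $F(y)\ge F(y^*)/2$. No larger constant is valid, even if all nodes share one activation function.
\end{theorem}

\begin{proof}
As $m\to\infty$, the right side of \eqref{eq:ratio} tends to $1/2+\beta$. Since $\beta$ can be arbitrarily small, no constant above $1/2$ is valid.

For the lower bound, we may again assume that $K>0$ and that the whole budget is spent. Suppose iteration $i\in\{1,\dots,\ell\}$ picks $v_i$, with score $\rho_i$ in the sense of \eqref{eq:old-score}, and spends $\delta_i$. Submodularity gives $\rho_1\ge\dots\ge\rho_\ell\ge0$. Let $S=\{v_1,\dots,v_{\ell-1}\}$, and let $x$ be the allocation before the last iteration. Since $S\subseteq A_x$, every $v\notin S$ has $r_v(x)\le a_v\Delta_v(S)\le\rho_\ell$. Nodes of $S$ contribute nothing when \eqref{eq:key} is applied to $x$ and $y^*$, so
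\[
  F(y^*)\le F(x)+K\rho_\ell\le F(y)+K\rho_\ell.
\]
The set $A_y$ always contains $S$, and it contains $v_\ell$ with probability at least $a_{v_\ell}\delta_\ell$. Moreover, adding $v_i$ to $\{v_1,\dots,v_{i-1}\}$ raises $\sigma$ by at least $\delta_i\rho_i$, because $a_{v_i}\delta_i\le1$. Hence
\[
  F(y)\ge\sigma(S)+\delta_\ell\rho_\ell\ge\sum_{i=1}^{\ell}\delta_i\rho_i\ge K\rho_\ell.
\]
The two displays together give $F(y^*)\le2F(y)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The $(1-1/e)$ guarantee for affine marketing strategies takes only one expectation more than the classical greedy analysis for seed sets. With positive intercepts, the greedy score must account for spontaneous adoption, or the worst-case ratio falls to $1/2$. Both approximation bounds hold for every nonnegative monotone submodular $\sigma$, since the cascade structure entered their proofs only in computing the corrected score. We leave open whether, with positive intercepts, the exact factor $1-1/e$ can be attained with $O(|V|^2)$ queries when $\sigma$ is available only as a black box on subsets of $V$.

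\end{document}
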